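# The Memory Required for Real-Time Learning and Model-Free Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free control replaces a plant model by a few continually updated estimates. This paper determines how much a controller must remember about an unknown discrete-time plant. The plant has $l$ outputs, $l$ inputs, fixed order $\nu$, Lipschitz constant at most $L$, and a disturbance bounded by one. The controller reads the last $\nu$ outputs exactly. It may be nonlinear and time-varying, and may take any finite time to learn.

For linear dynamics with an unknown, well-conditioned influence matrix, the least memory that gives a steady-state error of order $L^g$, for an integer $g\ge0$, is
$$\Big(\nu-\frac{g}{2g+2}+o(1)\Big)\,l^2\log_2L\quad\text{bits, as } l,L\to\infty .$$
For first order plants the coefficient is found for every real $g\geq 0$, and is piecewise linear. Memory of order $l^2$ is necessary for every fixed $L>1$ if the error is subexponential in $l$. For nonlinear dynamics bounded by $L^{g+1}$, with known influence matrix, the least memory for error $2L^g$ is $L^{(1+o(1))\nu l}$ bits as $L\to\infty$, which is the size of a look-up table of the dynamics.

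## 1 Introduction

The model-free approach of Fliess and Join [1] describes an unknown plant by an *ultra-local model* $y^{(\nu)}=\mathcal F+\mathcal Gu$. The designer chooses the influence matrix $\mathcal G$, and the lumped term $\mathcal F$ is estimated from recent data. Sanyal [2] developed a discrete-time multivariable version, with the aim of guaranteeing nonlinear stability without fast sampling. Its observers keep $O(l)$ numbers for $l$ outputs. Its analysis relies on bounded increments of $\mathcal F$. However, $\mathcal F$ depends on the closed-loop signals, so this boundedness is itself a stability property.

This raises a question that does not depend on the observer design. Can a controller regulate an unknown plant without storing something as large as a model of it? We answer it by computing the least number of bits that a controller must hold after learning has ended. Let $L$ bound the Lipschitz constant of the unknown one-step dynamics, and let $\Gamma$ be the steady-state error under disturbances bounded by one. There are three main results.

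1. For linear dynamics, no memory is needed when $L<1$. For each fixed $L>1$, order $l^2$ bits are needed whenever $\Gamma=2^{o(l)}$ (Theorem 1).
2. For large $l$ and $L$, a linear model of unit precision takes about $\nu l^2\log_2L$ bits. Tolerating an error of order $L^g$, with $g$ an integer, saves asymptotically $\frac{g}{2g+2}l^2\log_2L$ of these bits, and no more (Theorem 2). A polynomial error thus saves less than half of one coefficient matrix, whatever the order. For non-integer $g$ the coefficient is found exactly when $\nu=1$, and to within $0.043$ when $\nu\ge2$.
3. For nonlinear dynamics bounded by $L^{g+1}$, every error level between $2$ and $2L^g$ takes $L^{(1+o(1))\nu l}$ bits as $L\to\infty$ (Theorem 3).

The idea that a regulator must contain a model goes back to Conant and Ashby [3] and, for exogenous signals, to the internal model principle [4]. Zames [5] measured plant complexity by metric entropy. Data-rate theorems [6] count bits transmitted per step, whereas we count bits stored about the plant.

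Xie and Guo [7] found how much scalar Lipschitz uncertainty feedback can tolerate, and Yao [8] showed that six real-valued records and five scalars suffice for boundedness in their setting. Shakouri, Heidema and van Waarde [9] stabilize any compact set of stabilizable linear plants with two real controller states. These results count real numbers, each of which can hold arbitrarily many bits. The size of controller banks is studied in [10], and the number of parameters needed for prediction in [11].

The closest lower bound is that of Chen and Hazan [12], who show that black-box control has a transient cost exponential in the dimension. That bound does not restrict steady-state behavior. Quadratic memory bounds in learning theory [13, 14] limit the number of samples, whereas learning time is unlimited here. We borrow from [12] the idea of revealing a random plant along its trajectory. The sharp coefficient requires, in addition, the leading exponent of the very small probability that this trajectory stays bounded.

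Section 2 formulates the problem. Section 3 gives the lower bounds for linear dynamics, and Section 4 designs a controller that attains them. Section 5 treats nonlinear dynamics and draws the consequences for ultra-local models. Section 6 concludes.

## 2 System assumptions and controller memory

Consider the plant
$$y_{k+1}=f(x_k)+Bu_k+w_k,\qquad x_k=(y_{k-\nu+1},\dots,y_k),\tag{1}$$
where $y_k,u_k,w_k\in\mathbb R^l$ and $|w_k|\le1$. After expanding forward differences and shifting the time index, this is a special case of the system in [2]. The disturbance may include any bounded nonlinear or time-varying remainder.

The norm on $\mathbb R^l$ is Euclidean, and $|x|$ is the largest norm of the $\nu$ blocks of $x$. Matrix norms are the induced ones, and $\log$ has base 2. The order $\nu\geq1$ and a number $\kappa\ge1$ are fixed throughout. We study two classes of plants separately.

**Assumption 1** (class $\mathcal L$). The map $f$ is linear, $f(x)=Ax$ with $A=[A_1\ \cdots\ A_\nu]$ and $\sum_i\|A_i\|\le L$. Also $\|B\|\le\kappa$ and $\|B^{-1}\|\le\kappa$.

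**Assumption 2** (class $\mathcal N$). The map $f$ is $L$-Lipschitz, $|f|\le R$, and $B=I$.

A controller consists of a countable state set $Q$, an initial state, and Borel maps
$$u_k=\upsilon_k(q_k,x_k),\qquad q_{k+1}=\tau_k(q_k,x_k).$$
It has *memory* $\log N$ and *accuracy* $\Gamma\geq1$ on a class if there is a set $Q_0\subset Q$ of $N$ states such that, for every plant in the class, every $x_0$ and every disturbance,
$$q_k\in Q_0\ \text{ for all large }k,\qquad \limsup_{k\to\infty}|y_k|\le\Gamma .$$
There is no charge for the clock, the current window $x_k$, computation, read-only data, or storage used only during a transient.

**Problem 1.** Find the least memory $M_{\mathcal L}(\Gamma)$, respectively $M_{\mathcal N}(\Gamma)$, of a controller with accuracy $\Gamma$.

Lower bounds for this problem also apply to tracking with bounded measurement noise, since zero reference and zero noise form a special case.

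## 3 Memory needed for unknown linear dynamics

### 3.1 Preliminary results

Let $\pi$ be a probability law for $f$ under which the plant $(f,I)$ lies in the class with probability at least $1/2$. A *restart* from $(k,q,x)$ with $n$ branches is the following experiment. Draw $f$ from $\pi$ and put $B=I$. Run $n$ copies of the closed loop, with this same $f$, from state $q$ and window $x$ at time $k$. All disturbances are independent and uniform on the unit ball.

Time is relabeled so that the restart begins at $t=0$, and $n=1$ unless stated otherwise. Let $E_H$ be the event that $|y_t|\le2\Gamma$ for $1\le t\le H$ in every branch. The next lemma, valid for both classes, uses the familiar device of guessing the contents of a memory.

**Lemma 1.** *Let a controller have memory $\log N$ and accuracy $\Gamma$. Fix $n$ and $H$. Let $D$ be an event, possibly the sure event, that has probability at least $7/8$ given any $f,k,q,x$. Then some restart satisfies*
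$$\mathbb P(E_H\cap D)\ge\frac1{4N(2\Gamma)^{\nu l}}.$$

*Proof.* Draw $f$ from $\pi$, run the loop from $x_0=0$ with uniform disturbances, and split it into $n$ branches at time $k\ge\nu$. If the plant is in the class, the probability that $q_k\in Q_0$, $|x_k|\le2\Gamma$ and $E_H$ all hold tends to one as $k\to\infty$. For some $k$, these events and $D$ therefore hold together with probability greater than $1/4$.

Let $v_l$ be the volume of the unit ball. Given $f$ and the past, each output has density at most $1/v_l$. Hence, given $f$, the window $x_k$ has density at most $v_l^{-\nu}$. The future depends only on $f,q_k,x_k$ and new disturbances. Integrating over $f$ gives
$$\frac14<\sum_{q\in Q_0}\int_{|x|\le2\Gamma}\mathbb P_{k,q,x}(E_H\cap D)\,\frac{dx}{v_l^{\nu}} .$$
The measure on the right has total mass $N(2\Gamma)^{\nu l}$. ∎

We use two standard facts. First, an $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$ [15]. Second, $(2\pi/l)^{l/2}\le v_l\le(2\pi e/l)^{l/2}$ for $l\ge2$, so that
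$$\text{the uniform density on the unit ball is at most } e^{l/2}\text{ times the density of }N(0,I/l).\tag{2}$$

**Lemma 2.** *Let $T\ge2$ be an integer, $\theta=\frac17\sqrt{T/l}$, and $y\sim N(\mu,s^2I/l)$ in $\mathbb R^l$. If $\mathcal A_1,\dots,\mathcal A_p$ are affine subspaces with $\operatorname{codim}\mathcal A_i\ge iT$, then*
$$\mathbb E\prod_{i=1}^p\Big(\frac{\theta s}{\operatorname{dist}(y,\mathcal A_i)}\Big)^{T-1}\le1 .$$

*Proof.* Choose successively $T$-dimensional subspaces $F_i$, each orthogonal to the directions of $\mathcal A_i$ and to $F_1,\dots,F_{i-1}$. Projection onto $F_i$ gives $\operatorname{dist}(y,\mathcal A_i)\ge s|z_i|/\sqrt l$, where the $z_i$ are independent Gaussian vectors in $\mathbb R^T$ with covariance $I$. Splitting the expectation at $|z_i|=\sqrt T$ gives
$$\mathbb E|z_i|^{1-T}\le T^{(1-T)/2}+(2\pi)^{-T/2}\,Tv_T\sqrt T\le T^{(1-T)/2}(1+Te^{T/2})\le(7/\sqrt T)^{T-1}.\qquad∎$$

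Put $\varphi(g)=g/(2g+2)$. Let $\bar\varphi$ agree with $\varphi$ at the nonnegative integers and be linear between them. Then $0\le\varphi-\bar\varphi<0.043$.

**Lemma 3.** *The maximum of $\frac12\iint\min\{1,|a-b|\}\,d\mu(a)\,d\mu(b)$ over probability measures $\mu$ on $[0,g]$ is $\bar\varphi(g)$. It is attained by a finitely supported measure.*

*Proof.* Write $g=p+\vartheta$ with $p$ an integer and $0\le\vartheta<1$, and let $K(a,b)=1-\min\{1,|a-b|\}$. Partition the line into unit intervals with a uniformly random offset. Then $K(a,b)$ is the probability that $a$ and $b$ share an interval. The set $[0,g]$ meets $p+2$ intervals with probability $\vartheta$, and $p+1$ otherwise. By the Cauchy–Schwarz inequality,
$$\iint K\,d\mu\,d\mu\ge\frac{1-\vartheta}{p+1}+\frac{\vartheta}{p+2}=\frac{p+2-\vartheta}{(p+1)(p+2)}=1-2\bar\varphi(g).$$
For equality, place weights $p+1-i$ at $i$ and $i+1$ at $i+\vartheta$, for $0\le i\le p$, and divide by $(p+1)(p+2)$. Then $\int K(a,b)\,d\mu(b)$ equals the displayed value at every atom $a$. ∎

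In the next two subsections $L\ge8\nu$, and under $\pi$ the entries of $A$ are independent $N(0,\sigma^2/l)$ variables with $\sigma=L/(4\nu)$. Then $\mathbb E\sum_i\|A_i\|\le L/2$, so Lemma 1 applies by Markov's inequality. We fix an integer $n\geq1$ and put
$$T=\lfloor l/(n+1)\rfloor,\qquad\lambda=\log\sigma,\qquad\gamma=\log(2\Gamma).$$

### 3.2 Lower bound for systems of any order

**Proposition 1.** *There is a constant $C=C(n,\nu)$ such that, whenever $T\ge2$,*
$$M_{\mathcal L}(\Gamma)\ge n^2T(T-1)\,\lambda\,\big(\nu-\varphi(\gamma/\lambda)\big)-C(l^2+l\lambda+l\gamma).$$

*Proof.* Let $h=nT$ and $H=(\nu+1)h$, and consider any restart. Replace its disturbances by independent $N(0,I/l)$ vectors, and call the new law $\mathbb P'$. By (2), $\mathbb P(E_H)\le e^{lH/2}\,\mathbb P'(E_H)$. We construct a variable of mean at most one that is very large on $E_H$.

*Step 1: innovations.* Inputs and regressors are functions of past outputs. Gaussian linear regression, applied to each row of $A$, shows that $y_t$ given the past is Gaussian with covariance $s_t^2I/l$, where
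$$s_t^2=1+x_{t-1}^{\mathsf T}\Big(\sigma^{-2}I+\sum_{j=0}^{t-2}x_jx_j^{\mathsf T}\Big)^{-1}x_{t-1}.$$
Let $z_1,\dots,z_m$ be windows with distinct time indices in $[0,\tau)$, and let $\operatorname{vol}(z_1,\dots,z_m)$ be the Euclidean volume of their parallelepiped. The determinant lemma and the Cauchy–Binet formula give
$$\prod_{t=1}^\tau s_t=\det\Big(I+\sigma^2\sum_{j=0}^{\tau-1}x_jx_j^{\mathsf T}\Big)^{1/2}\ge\sigma^m\operatorname{vol}(z_1,\dots,z_m).\tag{3}$$

*Step 2: choice of windows.* Fix $c\in\{1,\dots,n\}$. Divide time into period $0$, equal to $(0,cT]$, and periods $j\ge1$, equal to $(cT+(j-1)h,\,cT+jh]$. Select periods $0,\dots,\nu-1$ if $(n-c)\lambda\le c\gamma$, and periods $1,\dots,\nu$ otherwise. Let $\tau_c\le H$ be the last selected time.

Call a time *used* if it lies in a selected period and is not the last time of that period. List the used times as $t_1<\dots<t_m$. If $t_i$ lies in the $b_i$-th selected period, where $1\le b_i\le\nu$, put $z_i=x_{t_i+\nu-b_i}$. Block $b_i$ of $z_i$ is then $y_{t_i}$. One time is omitted whenever $b_i$ increases, so the indices $t_i+\nu-b_i$ increase strictly. The last of them is $\tau_c-1$.

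*Step 3: elimination.* Write $r^{[b]}$ for block $b$ of a vector $r$. Define $r_i,d_i,\xi_i$ recursively as follows.

- The vector $r_i=z_i-\sum_{j<i}\beta_{ij}r_j$ is orthogonal to $\xi_1,\dots,\xi_{i-1}$.
- The number $d_i$ is $|r_i^{[b_i]}|$.
- The vector $\xi_i$ is $r_i/d_i$ with all blocks except block $b_i$ set to zero.

The matrix $(\xi_j^{\mathsf T}r_i)$ is triangular with diagonal entries $d_i$, so the $\beta_{ij}$ are determined successively in $j$. The $\xi_i$ are orthonormal. Hence
$$\prod_id_i=|\det(\xi_j^{\mathsf T}z_i)|\le\operatorname{vol}(z_1,\dots,z_m).\tag{4}$$

By induction, $\beta_{ij}$ depends only on blocks $1,\dots,b_j$ of $z_1,\dots,z_j$ and $z_i$. Blocks $1,\dots,b_i$ of each $z_j$ with $j<i$ are outputs earlier than $t_i$. So are blocks $1,\dots,b_i-1$ of $z_i$. The affine subspace
$$\mathcal A_{c,t_i}=\sum_{j:\,b_j<b_i}\beta_{ij}r_j^{[b_i]}+\operatorname{span}\{r_j^{[b_i]}:j<i,\ b_j=b_i\}$$
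is therefore known before time $t_i$, and $d_i=\operatorname{dist}(y_{t_i},\mathcal A_{c,t_i})$. Its dimension is less than $h<l$, so $d_i>0$ almost surely and the recursion is well defined.

For unused $t\le\tau_c$ put $\mathcal A_{c,t}=\{0\}$. In all cases write $d_{c,t}=\operatorname{dist}(y_t,\mathcal A_{c,t})$. On $E_H$, each unused time has $d_{c,t}\le2\Gamma$.

The first selection has $\nu h-(n-c)T-\nu$ used times and $\nu$ unused times. The second has $\nu h-\nu$ used times and $cT+\nu$ unused times. By (3) and (4), on $E_H$,
$$\sum_{t=1}^{\tau_c}\log\frac{s_t}{d_{c,t}}\ge\nu h\lambda-T\min\{(n-c)\lambda,\,c\gamma\}-\nu(\lambda+\gamma).\tag{5}$$

*Step 4: combining all values of $c$.* We have $\dim\mathcal A_{c,t}\le(t-1-cT)\bmod h$. For fixed $t$, as $c$ varies, one of these residues lies in each interval $[(i-1)T,iT)$, $1\le i\le n$. Since $l\ge(n+1)T$, the codimensions of the subspaces present at time $t$, in increasing order, are at least $T,2T,\dots$. Applying Lemma 2 conditionally at each time gives $\mathbb E'Z\le1$ for
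$$Z=\prod_{c=1}^n\prod_{t=1}^{\tau_c}\Big(\frac{\theta s_t}{d_{c,t}}\Big)^{T-1}.$$

The function $c\mapsto\min\{(n-c)\lambda,c\gamma\}$ is concave and vanishes at $0$ and $n$. Its sum over $c=1,\dots,n$ is thus at most its integral over $[0,n]$, which is $n^2\lambda\varphi(\gamma/\lambda)$. Also, $\theta$ is bounded below in terms of $n$. Summing (5) gives, on $E_H$,
$$\log Z\ge n^2T(T-1)\lambda\big(\nu-\varphi(\gamma/\lambda)\big)-C(l^2+l\lambda+l\gamma).$$
Markov's inequality now bounds $\mathbb P'(E_H)$ for every restart, and Lemma 1 completes the proof. ∎

### 3.3 Sharper bound for first order systems

**Proposition 2.** *Let $\nu=1$. If $l,L\to\infty$ and $\log\Gamma/\log L\to g<\infty$, then*
$$M_{\mathcal L}(\Gamma)\ge\big(1-\bar\varphi(g)-o(1)\big)\,l^2\log L .$$

*Proof.* Use $n$ branches of length $T$, with outputs $y^b_t$ and common initial output $y_0$. Put $\delta=\theta e^{-(n+1)}$. Let $D$ be the event that every $y_t^b$ is at distance at least $\delta$ from the span of $y_0$, its own predecessors, and all outputs of the other branches.

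This span has codimension at least $T$, and is independent of the disturbance that enters $y_t^b$. By (2), Lemma 2 and Markov's inequality, $D$ fails with conditional probability at most $nTe^{l/2-(n+1)(T-1)}$. This is below $1/8$ for large $l$.

Take the restart supplied by Lemma 1, and let $\mathbb Q$ be its law conditioned on $E_T\cap D$. The branches are exchangeable under $\mathbb Q$.

For $i\le b$, let $d_i(b,t)$ be the distance from $y^b_t$ to the span of $y_0$, all outputs of branches $1,\dots,i-1$, and $y^b_1,\dots,y^b_{t-1}$. For $i>b$, put $d_i(b,t)=d_b(b,t)$. In both cases the span has codimension at least $(n+1-i)T$. By exchangeability,
$$\alpha_i=\frac1T\sum_{t=1}^T\mathbb E_{\mathbb Q}\log d_i(b,t)\qquad(b\ge i)$$
does not depend on $b$. The $\alpha_i$ are nonincreasing and lie in an interval of length $\gamma'=\log(2\Gamma/\delta)$.

Under $\mathbb P$, reveal all disturbances and then generate the branches in order. Before generating $y^b_t$, $t\ge2$, reveal $A$ on the span of $y_0$, the earlier branches, and $y^b_1,\dots,y^b_{t-2}$. On the orthogonal complement, $A$ is still an independent Gaussian matrix. So $y^b_t$ is conditionally Gaussian with covariance $\sigma^2d_b(b,t-1)^2I/l$. For any fixed set $\mathcal I\subset\{1,\dots,n\}^2$, Lemma 2 gives $\mathbb EZ\le1$ for
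$$Z=\prod_{(b,i)\in\mathcal I}\prod_{t=2}^T\Big(\frac{\theta\sigma\,d_b(b,t-1)}{d_i(b,t)}\Big)^{T-1}.$$
By Jensen's inequality, $\mathbb E_{\mathbb Q}\log Z\le-\log\mathbb P(E_T\cap D)$.

Put $\lambda'=((T-1)\log(\theta\sigma)-\gamma')/T$. Then $\lambda'\sim\log L$ and $\gamma'/\lambda'\to g$. The pair $(b,i)$ contributes at least
$$T(T-1)\big(\lambda'-\alpha_{\min(i,b)}+\alpha_b\big)$$
to $\mathbb E_{\mathbb Q}\log Z$, because the two missing end terms in $t$ cost at most $\gamma'$ together. Let $\mathcal I$ consist of the pairs for which this number is positive. Then
$$\mathbb E_{\mathbb Q}\log Z\ge T(T-1)\lambda'\Big(n^2-\sum_{i<b}\min\Big\{1,\frac{\alpha_i-\alpha_b}{\lambda'}\Big\}\Big)\ge n^2T(T-1)\lambda'\big(1-\bar\varphi(\gamma'/\lambda')\big),$$
where the last step is Lemma 3 applied to the empirical measure of the $\alpha_i/\lambda'$. Combine this with Lemma 1, let $l,L\to\infty$, and then let $n\to\infty$. ∎

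### 3.4 The small-gain threshold

**Theorem 1.** *If $L<1$, then $M_{\mathcal L}(1/(1-L))=0$. If $L>1$, let $h$ be the largest even integer not exceeding $(1-1/L)l/3$. Whenever $h\ge2$,*
$$M_{\mathcal L}(\Gamma)\ge\tfrac12h(h-1)\log L-(\nu+1)\,l\log(4\Gamma).$$

*Proof.* For $L<1$ take $u=0$, so that $|y_{k+1}|\le L|x_k|+1$.

For $L>1$ we need a spherical estimate. Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$, and let $\Pi$ be an orthogonal projection of rank $m$, where $h<m\le d-2$. The density of $\Pi\xi$ is radially nonincreasing. Hence, for any fixed vector $a$,
$$\mathbb E|\Pi(\xi+a)|^{-h}\le\mathbb E|\Pi\xi|^{-h}=\prod_{i=1}^{h/2}\frac{d-2i}{m-2i}\le\Big(\frac d{m-h}\Big)^{h/2}.\tag{6}$$

Let $f(x_k)=LOy_k$, where $O$ is Haar distributed on the orthogonal group. In any restart, put $U_t=\operatorname{span}(y_0,\dots,y_t)$, and let $p_t$ be the component of $y_t$ orthogonal to $U_{t-1}$. A uniform point of the unit ball is the projection of a uniform point of the unit sphere of $\mathbb R^{l+2}$. So (6), with $m=l-1$, gives $\mathbb E|p_1|^{-h}\le2^h$.

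For $1\le t<h$, condition on all disturbances and on the restriction of $O$ to $U_{t-1}$. Then $y_{t+1}$ is a known vector plus $LOp_t$, and $Op_t/|p_t|$ is uniform on the unit sphere of $(OU_{t-1})^\perp$. Project onto a subspace of dimension $l-2h$ orthogonal to $U_t+OU_{t-1}$. Since $l/(l-3h)\le L$, (6) bounds the conditional mean of $|p_{t+1}|^{-h}$ by $L^{-h/2}|p_t|^{-h}$. Therefore
$$\mathbb P(E_h)\le(2\Gamma)^h\,\mathbb E|p_h|^{-h}\le(4\Gamma)^hL^{-h(h-1)/2},$$
and Lemma 1 gives the result. ∎

## 4 Model-free control with the least memory

A controller need not cancel the dynamics. It is enough to make them nearly triangular in some basis, and that basis need not be stored. This section quantifies the saving. Fix $g\ge0$, let $L\ge2$, and let $l$ be large. Implied constants depend only on $\nu,\kappa,g$.

### 4.1 A large set of stable closed loops

For $X=[X_1\ \cdots\ X_\nu]$, let $\Phi_X$ be the companion matrix of the recursion $y_{k+1}=Xx_k$.

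**Lemma 4.** *There are a constant $C_0=C_0(\nu)\ge1$ and an open set $\mathcal S\subset\mathbb R^{l\times\nu l}$ with*
$$\log\operatorname{vol}\mathcal S\ge\bar\varphi(g)\,l^2\log L-\tfrac12\nu l^2\log l-O(l^2+l\log L),$$
*such that, with $G=C_0L^g$, every $X\in\mathcal S$ satisfies*
$$\|X\|\le C_0L,\qquad\|\Phi_X^{-1}\|\le G,\qquad\|\Phi_X^k\|\le G2^{-k}\quad(k\ge0).$$

*Proof.* For $a,b\le l$, the unit ball of $a\times b$ matrices has volume at least $(4\sqrt l)^{-ab}$. Indeed, a Gaussian matrix with entry variance $1/(16l)$ lies in it with probability at least $1/2$, and has density at most $(8l/\pi)^{ab/2}$.

*First order.* Let the maximizing measure of Lemma 3 have atoms $a_1>\dots>a_r$ with masses $m_i$. Split $\mathbb R^l$ into blocks of sizes $l_i=m_il+O(1)$. Put $\epsilon=1/(64r)$ and $\mu_i=\frac18+4i\epsilon$. Let $\Theta$ be block upper triangular and $Z$ strictly block lower triangular, with
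$$\|\Theta_{ii}-\mu_iI\|<\epsilon,\qquad\|\Theta_{ij}\|<\epsilon L^{\min\{1,a_i-a_j\}},\qquad\|Z_{ji}\|<\epsilon\qquad(i<j).$$
Define $Y=(I+Z)\Theta(I+Z)^{-1}$. With $W=\operatorname{diag}(L^{a_i}I)$, the matrix $W^{-1}\Theta W$ is within $1/64$ of $\operatorname{diag}(\mu_iI)$. Also $\|Z\|\le1/64$. Hence
$$\|Y\|\le2L,\qquad\|Y^{-1}\|\le20L^g,\qquad\|Y^k\|\le2L^g4^{-k}.\tag{7}$$

The map $(\Theta,Z)\mapsto Y$ is injective. The spectra of the $\Theta_{ii}$ lie in fixed disjoint discs, so $Y$ determines the image under $I+Z$ of the span of the first $j$ blocks, for each $j$. If $Z'$ arises from the same $Y$, then $(I+Z')^{-1}(I+Z)$ is both block upper triangular and block lower unitriangular. It therefore equals $I$.

The Jacobian is computed as for the Schur decomposition [16]. With $\Omega=(I+Z)^{-1}dZ$,
$$dY=(I+Z)(d\Theta+\Omega\Theta-\Theta\Omega)(I+Z)^{-1}.$$
Both conjugation and the map $dZ\mapsto\Omega$ have determinant one. For $i>j$, block $(i,j)$ of $\Omega\Theta-\Theta\Omega$ is $\Omega_{ij}\Theta_{jj}-\Theta_{ii}\Omega_{ij}$ plus terms involving blocks of $\Omega$ farther from the diagonal. The Jacobian is thus a product of differences of eigenvalues from distinct discs. Its modulus is at least $(2\epsilon)^{l^2}$.

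Finally, $\sum_{i<j}l_il_j\min\{1,a_i-a_j\}=\bar\varphi(g)l^2+O(l)$. The change of variables formula proves the lemma for $\nu=1$.

*Higher order.* Let $P(z)=\sum_{i=0}^{\nu-1}P_iz^i$ have $P_{\nu-1}=I$, with its other coefficients at distance less than $\epsilon_\nu$ from those of $(z+\frac14)^{\nu-1}I$. If $\epsilon_\nu$ is small enough in terms of $\nu$, there is a constant $C_\nu$ with the following properties.

- The companion matrix $\Psi$ of $P$ satisfies $\|\Psi^k\|\le C_\nu3^{-k}$ and $\|\Psi^{-1}\|\le C_\nu$.
- We have $\|P(z)^{-1}\|\le C_\nu$ on the half-disc $|z|\le1$, $\operatorname{Re}z\ge0$, which contains the spectrum of $Y$.

These constants do not depend on $l$, because the unperturbed matrices are Kronecker products with $I$. Define $X$ by
$$z^\nu I-\sum_{i=1}^\nu X_iz^{i-1}=(zI-Y)P(z).$$
Replace the last block of $x_k$ by $\sum_iP_iy_{k-\nu+1+i}$. This coordinate change and its inverse are bounded in terms of $\nu$. It makes $\Phi_X$ block triangular, with diagonal blocks $\Psi$ and $Y$ and a coupling block of norm one. The norm bounds now follow from (7).

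If $(zI-Y)P=(zI-Y')P'$, then $(zI-Y')^{-1}(zI-Y)=P'P^{-1}$. This function has no poles and tends to $I$ at infinity, so it equals $I$. Hence $(Y,P)\mapsto X$ is injective.

Up to sign, the differential of this map is $(zI-Y)\,dP-dY\,P$. Left division by $zI-Y$, into quotient and remainder, is a change of coefficients with determinant of modulus one. In these coordinates the differential is block triangular. Its diagonal blocks are the identity on $dP$ and the map $dY\mapsto-\sum_iY^i\,dY\,P_i$. Triangularizing $Y$ shows that the Jacobian has modulus $\prod_j|\det P(\lambda_j(Y))|\ge C_\nu^{-l^2}$. The volume bound follows. ∎

### 4.2 Finite-state feedback design

We combine a random covering argument, in the manner of Rogers [17], with switching through a list of gains, as in [18]. The supervisor must not store the size of the output, because doing so during the search would take as much memory as the index of the gain.

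**Proposition 3.** *There is a time-invariant controller with $N$ states in all, where*
$$\log N\le\big(\nu-\bar\varphi(g)\big)l^2\log L+O(l^2+l\log L),$$
*that gives $|y_k|\le16C_0L^g$ after a finite time, for every plant in $\mathcal L$, every $x_0$ and every disturbance.*

*Proof.* *The gains.* Choose a Frobenius ball of radius $O(L\sqrt l)$ that contains $B^{-1}(X-A)$ for all plants and all $X\in\mathcal S$. Its volume is at most $(CL/\sqrt l)^{\nu l^2}$. Let $K$ be uniform in this ball. By Lemma 4 and $|\det B|\le\kappa^l$, each plant has $A+BK\in\mathcal S$ with probability at least $p$, where
$$\log(1/p)=\big(\nu-\bar\varphi(g)\big)l^2\log L+O(l^2+l\log L).$$

Take a net in $\mathcal L$ so fine that moving any plant to a nearest net point changes $\Phi_{A+BK}$ by at most $1/(4G)$, for every $K$ in the ball. Its size $V$ can be chosen with $\log V=O(l^2\log(lL))$. Draw $J=\lceil(1+\ln V)/p\rceil$ independent gains. With positive probability, every net point has $A+BK_j\in\mathcal S$ for some $j$. Fix such a list.

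Every plant then has a *good* index $j$, meaning that $\Phi=\Phi_{A+BK_j}$ satisfies
$$\|\Phi^k\|\le G(3/4)^k,\qquad\|\Phi^{-1}\|\le2G.\tag{8}$$
For the first bound, let $X\in\mathcal S$ be the closed loop at the net point. In the norm $\sup_k2^k|\Phi_X^kx|$, the matrix $\Phi_X$ has norm at most $1/2$ and the perturbation has norm at most $1/4$. The second bound follows from the Neumann series.

*The supervisor.* Put $\Gamma=16G$. The *level* of $x$ is the least integer $\ell\ge0$ with $|x|\le2^\ell\Gamma$. Choose $\Delta=O(\log L)$ with $G(3/4)^\Delta\le1/4$. Under a good index,
$$|x_{k+t}|\le\tfrac14|x_k|+\tfrac14\Gamma\qquad(t\ge\Delta).\tag{9}$$
Under any index, $|x_{k+1}|\le CL\sqrt l\,|x_k|+1$. Under a good index, (8) also gives $|x_k|\le2G(|x_{k+1}|+1)$. So there is an integer $U=O(\Delta\log(lL))$ such that, over $\Delta$ steps, the level rises by at most $U$ under any index and falls by at most $U$ under a good one.

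The controller applies $u_k=K_jx_k$, starting from $j=1$, and works in epochs of $\Delta$ steps. At the start of an epoch it records the level modulo $2U+1$, and whether the level is zero. At the end of the epoch it acts as follows.

- If the recorded level was zero, it holds $j$ until it sees a positive level. It then starts an epoch with index $j+1$.
- Otherwise it computes the recorded level minus the current level, modulo $2U+1$. It starts a new epoch with the same $j$ if the result lies in $\{1,\dots,U\}$, and with $j+1$ if not.

By (9), a good index is never abandoned. Hence $j\le J$, and $j$ is eventually constant. The level cannot rise by more than $U$ in an epoch, so each passed modular test certifies a true decrease. After the last switch the level therefore reaches zero, and the controller holds its index forever. From then on $|x_k|\le\Gamma$. The number of states is $O(J\Delta U)$. ∎

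### 4.3 The tradeoff between memory and accuracy

**Theorem 2.** *Let $\Gamma=\Gamma_0L^g$, where $\Gamma_0\ge16C_0(\nu)$ is a fixed constant, and let $l,L\to\infty$ at any relative rate.*

*(a) For every order $\nu$ and every fixed integer $g\ge0$,*
$$\frac{M_{\mathcal L}(\Gamma)}{l^2\log L}\longrightarrow\nu-\frac{g}{2g+2}.$$

*(b) For fixed real $g\ge0$, all limit points of this ratio lie in $[\nu-\varphi(g),\,\nu-\bar\varphi(g)]$. If $\nu=1$, the ratio converges to $1-\bar\varphi(g)$.*

*(c) If $g\to\infty$ with $g=o(l)$, the ratio converges to $\nu-\frac12$.*

*Proof.* In Proposition 1, divide by $l^2\log L$, let $l,L\to\infty$, and then let $n\to\infty$. This gives the lower bound $\nu-\varphi(g)$ for fixed $g$, and $\nu-\frac12$ in case (c). Proposition 3 gives the upper bound $\nu-\bar\varphi(g)$, and Proposition 2 matches it for $\nu=1$. This proves (b), and (a) follows because $\varphi=\bar\varphi$ at the integers. For the upper bound in (c), apply Proposition 3 with an arbitrarily large fixed integer in place of $g$. ∎

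**Remark 1.** The lower bounds use only $B=I$, while the controller does not know $B$. Knowledge of a well-conditioned influence matrix therefore saves no memory at leading order in the cases where the limit is determined.

## 5 Memory needed for unknown nonlinear dynamics

**Theorem 3.** *Fix $g\ge0$ and $0<\varepsilon<1$, and let $R=L^{g+1}$. There is $L_0=L_0(\nu,g,\varepsilon)$ such that, for all $L\ge L_0$, all $l\ge1$ and all $\Gamma\in[2,2L^g]$,*
$$L^{(1-\varepsilon)\nu l}\le M_{\mathcal N}(\Gamma)\le L^{(1+\varepsilon)\nu l}.$$

*Proof.* It suffices to prove the upper bound for $\Gamma=2$ and the lower bound for $\Gamma=2L^g$.

*Upper bound.* We use piecewise constant tables, as in the classical entropy estimates [19]. Consider the region $|x|\le4$, with index $j=2$, and the regions $2^{j-1}<|x|\le2^j$ for $3\le j\le\lceil\log4R\rceil$. Partition region $j$ into at most $(33L)^{\nu l}$ cells of radius at most $2^{j-4}/L$. A table $\hat f$ assigns to each cell a point of a fixed $\frac12$-net of the ball of radius $R$, and vanishes outside these regions. It is specified by at most $l(33L)^{\nu l}\log^2(5R)$ bits.

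Every $f$ has a table with $|f(x)-\hat f(x)|\le\max\{1,|x|/4\}$ for all $x$. With this table, $u_k=-\hat f(x_k)$ gives $|y_{k+1}|\le\max\{2,|x_k|/2\}$. With any table, it gives $|y_{k+1}|\le2R+1$.

Try the tables in order. After adopting one, wait $\nu(1+\lceil\log(2R+1)\rceil)$ steps, and from then on move to the next table as soon as $|y_k|>2$. A correct table is never abandoned. So switching stops, and eventually $|y_k|\le2$. For large $L$, the table and the timer take at most $L^{(1+\varepsilon)\nu l}$ bits.

*Lower bound: a random plant.* Fix an integer $S\geq1$ with $g/S<\varepsilon/2$, and put
$$\beta=\max\{10,(4\Gamma)^{1/S}\},\qquad h_s=\beta^s,\qquad\rho_s=Sh_s/L,\qquad\Lambda=h_{s-1}/\rho_s=L/(S\beta).$$
For large $L$ we have $\Lambda\ge L^{1-\varepsilon/2}\ge10$. For $1\le s\le S$, let $\mathcal Z_s$ be a maximal $4\rho_s$-separated subset of $\mathbb R^l$. Define
$$f(x)=\sum_{s=1}^S\ \sum_{z\in\mathcal Z_s^\nu}\min\big\{1,\,(2-|x-z|/\rho_s)_+\big\}\,V_{s,z},$$
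where the $V_{s,z}$ are independent and uniform on the ball of radius $h_s$. At each scale the *cells* $|x-z|<2\rho_s$ are disjoint, and the inner sum is $(L/S)$-Lipschitz. Also $|f|\le2\beta^S\le R$ for large $L$. Thus the plant belongs to $\mathcal N$.

Let $\mathcal C_s$ be the set of points within $\rho_s$ of $\mathcal Z_s$, and let $\mathcal C_0=\mathbb R^l$. The $\rho_s$-balls of $\mathcal C_s$ that lie inside a ball of radius $r\ge10\rho_s$ fill at least a fraction $8^{-l}$ of it, since their fourfold dilates cover the concentric ball of radius $r/2$. Applying this twice, $\mathcal C_{s-1}\cap\mathcal C_s$ fills at least a fraction $64^{-l}$ of every ball of radius $h_{s-1}$.

In a restart, call time $t$ *$s$-fresh* if $|x_t-z|\le\rho_s$ for some $z\in\mathcal Z_s^\nu$ whose cell contains none of $x_0,\dots,x_{t-1}$. Then $V_{s,z}$ has not affected the past, and it enters $y_{t+1}$ with coefficient one. The conditional law of $y_{t+1}$ is therefore a mixture of uniform laws on balls of radius $h_s$. Call every time $0$-fresh. The same conclusion holds for $s=0$, because of the disturbance.

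*Lower bound: repeated trials.* Put $H=\lfloor L^{(1-2\varepsilon/3)\nu l}\rfloor$, and divide the first $H$ steps into trials of $\nu S+1$ steps. A trial has stages $1,\dots,S$ of $\nu$ outputs each, and a stage $S+1$ of one output. It *succeeds* if each of its outputs $y_t$, in stage $s$, satisfies both of the following conditions.

1. Time $t-1$ is $(s-1)$-fresh.
2. If $s\le S$, then $y_t\in\mathcal C_{s-1}\cap\mathcal C_s$. If $s=S+1$, then $|y_t|>2\Gamma$.

We bound the probability of success given the past. Once condition 1 fails, replace the remaining outputs of the trial by artificial ones, uniform on a ball of radius $h_{s-1}$ in stage $s$. This does not change the success event. In the modified trial, since $h_S\ge4\Gamma$, condition 2 holds throughout with probability at least $p=\frac12\,64^{-\nu lS}$.

Suppose condition 2 holds throughout, but condition 1 first fails for $y_t$, in a stage $s\ge2$. The blocks of $x_{t-1}$ come from stages $s-1$ and $s$, so they all lie in $\mathcal C_{s-1}$. Thus $x_{t-1}$ is within $\rho_{s-1}$ of the center of a cell that contains an earlier window $x_j$.

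Each block of $x_{t-1}$ hits a previously specified ball of radius $\rho_{s-1}$ with conditional probability at most $\Lambda^{-l}$. For a given $j\le t-1-\nu$, the coincidence therefore has probability at most $\Lambda^{-\nu l}$. For each of the remaining $\nu-1$ values of $j$, the last block alone gives the bound $\Lambda^{-l}$. The trial thus succeeds with conditional probability at least
$$p-\nu S\big(H\Lambda^{-\nu l}+\nu\Lambda^{-l}\big)\ge p/2$$
for $L\ge L_0$, uniformly in $l$.

No trial succeeds on $E_H$, so every restart has $\mathbb P(E_H)\le\exp\big(-\frac p2\lfloor H/(\nu S+1)\rfloor\big)$. Lemma 1 gives
$$M_{\mathcal N}(\Gamma)\ge\frac p2\Big\lfloor\frac H{\nu S+1}\Big\rfloor-2-\nu l\log(2\Gamma).$$
After increasing $L_0$, this is at least $L^{(1-\varepsilon)\nu l}$ for all $l\ge1$. ∎

Theorems 1 and 3 have the following immediate consequence.

**Corollary 1.** *Suppose that a controller keeps at most $Cl$ numbers of $b$ bits each, with $C$ fixed.*

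*(a) If it has accuracy $2^{o(l)}$ on $\mathcal L$ for a fixed $L>1$, then $b\ge cl$ for all large $l$, where $c=c(L,C)>0$.*

*(b) If it has accuracy $2L^g$ on $\mathcal N$, under the hypotheses of Theorem 3, then $b\ge L^{(1-\varepsilon)\nu l}/(Cl)$.*

**Remark 2.** The corollary covers digital implementations of ultra-local model observers of any fixed order with a preassigned rule for the influence matrix, including those of [2]. It holds whatever nonlinear observer and control laws are used. At a fixed word length, such schemes cannot meet these guarantees once the number of outputs is large.

## 6 Conclusion

A controller that regulates an unknown plant beyond the small-gain range, with an error subexponential in the number $l$ of outputs, must hold at least of order $l^2$ bits, even after unlimited learning. For large $l$ and $L$ and a steady-state error polynomial in $L$, linear dynamics require the equivalent of between $\nu-\frac12$ and $\nu$ coefficient matrices. The exact amount was found for integer error exponents at every order, and for all real exponents at first order. For bounded Lipschitz dynamics, the memory has the same exponent as a full look-up table. An ultra-local scheme with a small state therefore needs further prior knowledge, such as the small one-step uncertainty that fast sampling provides.

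The controllers constructed here search exponentially long lists and can have very large transients, so they establish the limits but are not practical designs. Two questions remain open: whether efficient controllers attain the same memory, and what the exact coefficient is for non-integer $g$ when $\nu\ge2$.
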